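\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bI}{\mathbb{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{\mathrm{op}}
\newcommand{\feas}{\Phi_{\mathrm{feas}}}
\newcommand{\obj}{\Phi_{\mathrm{obj}}}
\newcommand{\xo}{x^\circ}
\newcommand{\yo}{y^\circ}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\title[On Deciding Linear Programs by GNNs of Constant Size]{On Deciding Linear Programs by Graph Neural Networks of Constant Size}
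\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Graph neural networks (GNNs) are used to predict properties of linear programs (LPs), in the hope that predicting is cheaper than solving. Existing guarantees either do not bound the network or obtain it by simulating a solver. This paper proves that feasibility can be predicted by a network that is much too small to solve the LP. For each $\epsilon$ we construct one GNN, of width four and depth $\mathrm{poly}(1/\epsilon)$, that serves any number $n$ of variables. Around every well-scaled LP, it classifies the feasibility of a Gaussian perturbation with error at most $\epsilon$ once a single threshold is fitted. This includes the distributions that straddle the boundary of feasibility, where the margin vanishes as $n$ grows. The threshold is learned from $O(\epsilon^{-2})$ examples, and the same method compares the optimal value with a target to within $\epsilon\sqrt n$. In contrast, on a natural distribution of this kind, every algorithm needs $n^{1/9-o(1)}$ matrix--vector products to find a feasible point or a Farkas certificate, even approximately. The positive results rest on a rigidity theorem for LPs at the boundary of feasibility.
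\end{abstract}

\maketitle

\section{Introduction}

Learning to optimize assumes that a model trained on some instances of a problem can answer questions about new instances faster than a solver can. For linear programming, the standard model is a graph neural network (GNN) on the bipartite graph of variables and constraints \cite{gasse}. Chen, Liu, Wang, Lu and Yin \cite{chen} proved that, for each fixed problem size, such networks approximate the feasibility, the optimal value and an optimal solution of a linear program (LP) outside a set of small measure. Their proof does not bound the network, and they left its size and its generalization open.

One can bound the size by letting the network imitate a solver. Such a bound, however, gives no reason to prefer the network to the solver. This paper studies the question behind the whole approach:
\begin{equation}\label{eq:q0}\tag{Q0}
\textit{Is predicting a property of an LP provably easier than solving the LP?}
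\end{equation}

\paragraph{\textbf{Feasibility near the boundary}}
The first property treated in \cite{chen} is feasibility. A few gradient steps separate feasible LPs from those that are infeasible by a wide margin. The problem is of interest when both labels are common, as in the experiments of \cite{chen}, where about $53\%$ of the random instances are feasible. If the randomness is spread over all the data of an LP with $n$ variables, concentration of measure then puts a typical instance within relative distance $O(n^{-1/2})$ of the boundary of feasibility. The error of a solver stopped after a fixed number of steps is far larger than this. The concrete form of \eqref{eq:q0} is therefore:
\begin{equation}\label{eq:q1}\tag{Q1}
\begin{aligned}
&\textit{Can a GNN whose size does not grow with the LP predict feasibility}\\
&\textit{at the boundary, even where no such GNN can solve the LP?}
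\end{aligned}
\end{equation}

\paragraph{\textbf{Related works and contributions}}
GNNs can simulate interior-point methods \cite{qian} and the primal--dual hybrid gradient method \cite{pdhg}, and polylogarithmic depth suffices to approximate packing and covering LPs \cite{small}. In these constructions the depth grows with the accuracy, so it grows with $n$ in the setting of \eqref{eq:q1}. Smoothed analysis \cite{st} bounds the running time of feasibility solvers and the condition number by polynomials in the dimension \cite{bd,dst}. For Gaussian data, the location, width and shape of the feasibility transition are well studied \cite{almt,gnp,cm}. Those results give the probability of feasibility, but not the label of a given instance. Recent matrix--vector lower bounds concern linear systems \cite{dem}, including smoothed ones \cite{dmmm}, worst-case packing and covering LPs \cite{dk}, and the binary perceptron \cite{perc}. We know of no earlier result that answers \eqref{eq:q1}. We answer it affirmatively.
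\begin{itemize}[leftmargin=*]
\item (Representation). One explicit GNN, whose size is independent of the dimension, predicts feasibility under Gaussian smoothing of \emph{every} well-scaled LP. No margin, Slater or nondegeneracy condition is assumed. The result extends to the optimal value at relative accuracy $\epsilon/\sqrt n$.
\item (Generalization). Only one parameter of the classifier depends on the distribution. The number of examples needed to learn it is independent of the dimension.
\item (Separation). On a distribution covered by these results, finding a witness for the label requires polynomially many matrix--vector products. This holds for all algorithms, trained or not.
\end{itemize}

Several tools come from earlier work. We use Gordon's inequality \cite{gordon,toh} to locate near-optimal points through a decoupled problem, as was done for the Lasso in \cite{mm,cmw}. The essential uniqueness of near-optimizers and its relation to fluctuations are themes of \cite{aldous,chatterjee}. The lower bound uses Gaussian conditioning \cite{bolthausen} and an overlap recursion of the kind found in \cite{ser,cmwu}. That this recursion is critical reflects the marginal stability known from the physics of jamming \cite{fp}.

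Section~\ref{sec:prelim} sets up the model, Section~\ref{sec:main} states the results, and Section~\ref{sec:sketch} explains the ideas. Section~\ref{sec:concl} discusses limitations. Complete proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{LPs and their witnesses}
We consider
\begin{equation}\label{eq:lp}
\min_{x\in\bR^n}\ c^\top x\quad\text{s.t.}\quad Ax\circ b,\ \ l\le x\le u,
\end{equation}
with $A\in\bR^{m\times n}$, $\circ\in\{\le,=,\ge\}^m$ and finite bounds. Following \cite{chen}, $\feas\in\{0,1\}$ indicates feasibility and $\obj\in\bR\cup\{\infty\}$ is the optimal value. On both $\bR^n$ and $\bR^m$ we use the normalized inner product and norm
\[
\ip{x}{x'}=\tfrac1n x^\top x',\qquad \|x\|=\ip xx^{1/2}.
\]
The Euclidean and operator norms are written $\|\cdot\|_2$ and $\|\cdot\|_{\op}$.

Let $X=\prod_j[l_j,u_j]$. Let $K\subset\bR^m$ be the cone of multipliers, in which $y_i\ge0$ for a row of type $\le$, $y_i\le 0$ for a row of type $\ge$, and $y_i$ is free for an equality. The projection $\Pi$ onto $K$ acts coordinatewise. Put $Y=\{y\in K:\|y\|=1\}$ and
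\[
P(x)=\|\Pi(Ax-b)\|,\qquad D(y)=\min_{x\in X}\ip{y}{Ax-b},\qquad \mu=\max_{y\in Y}D(y).
\]
Thus $P(x)$ is the constraint violation of $x$, and $y\in Y$ is a Farkas certificate when $D(y)>0$. We call $\mu$ the \emph{margin}. Since $P(x)=\max\{\ip y{Ax-b}:y\in K,\|y\|\le1\}$, the minimax theorem gives $\min_XP=\mu_+:=\max(\mu,0)$. Hence \eqref{eq:lp} is feasible if and only if $\mu\le0$. The sets of \emph{approximate witnesses} are
\[
\cP_\delta=\{x\in X:P(x)\le\delta\},\qquad \cD_\delta=\{y\in Y:D(y)\ge-\delta\}.
\]

\subsection{Graph neural networks for LP}
We use the architecture of \cite{chen}. Constraint $i$ has a state $h_i^V$, initially a function of $(b_i,\circ_i)$. Variable $j$ has a state $h_j^W$, initially a function of $(c_j,l_j,u_j)$. Layer $k$ performs the simultaneous updates
\[
h_i^V\leftarrow g_k^V\Big(h_i^V,\sum_jA_{ij}f_k^W(h_j^W)\Big),\qquad
h_j^W\leftarrow g_k^W\Big(h_j^W,\sum_iA_{ij}f_k^V(h_i^V)\Big).
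\]
The scalar output is $F=f_{\mathrm{out}}(\sum_ih_i^V,\sum_jh_j^W)$. An output at a vertex may also depend on the state of that vertex. All the maps are continuous. The \emph{depth} is the number of layers, and the \emph{width} is the largest dimension of a state or message. One GNN accepts LPs of all sizes. A GNN of depth $k$ and width $d$ accesses $A$ only through at most $2kd$ products of $A$ or $A^\top$ with a vector.

\subsection{Revisiting question \eqref{eq:q1}}
The errors in \cite{chen} are measured by Lebesgue measure in a fixed dimension. To compare different dimensions, we use a Gaussian measure around an arbitrary LP.

\begin{definition}
Let $R\ge1$ and $0<\sigma\le1$. An \emph{$R$-bounded center} is a tuple $(\bar A,\bar b,\bar c,l,u,\circ)$ with
\[
1\le m\le Rn,\qquad \|\bar A\|_{\op},\|\bar b\|,\|\bar c\|\le R,\qquad l_j\le0\le u_j,\qquad 1\le u_j-l_j\le R .
\]
Its \emph{$\sigma$-smoothing} is the random LP \eqref{eq:lp} with
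\[
A=\bar A+\frac{\sigma}{\sqrt n}\Gamma,\qquad b=\bar b+\sigma\zeta,\qquad c=\bar c+\sigma\zeta',
\]
where $\Gamma,\zeta,\zeta'$ have independent standard Gaussian entries.
\end{definition}

Any LP with $m\le Rn$ and finite bounds $l_j<u_j$ becomes $R$-bounded after translation and scaling, so the norm conditions only fix the units of the noise. The perturbation of the matrix has operator norm $O(\sigma\sqrt R)$. For many centers the label is almost deterministic. The content of \eqref{eq:q1} lies in the remaining centers, and every continuous path from a mostly feasible center to a mostly infeasible one passes through them.

\section{Main Results}\label{sec:main}

The first theorem gives one network for all sizes and all centers.

\begin{theorem}\label{thm:main}
There are an absolute constant $p$ and a constant $C=C(R,\sigma)$ with the following property. For every $\epsilon\in(0,1)$ there is a GNN $F$, of width $4$ and depth at most $C\epsilon^{-p}$, such that for all $m,n$ and every $R$-bounded center of size $m\times n$, some threshold $\theta\in[-\infty,\infty]$ satisfies
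\[
\bP\big(\bI_{F\le\theta}\ne\feas\big)\le\epsilon
\]
under the $\sigma$-smoothing of that center.
\end{theorem}

The label here is exact feasibility, with no tolerance. For fixed $R,\sigma,\epsilon$, evaluating $F$ takes $O(mn)$ arithmetic operations, which is linear in the input size. The network is explicit and only $\theta$ is trained, so generalization follows at once.

\begin{corollary}\label{cor:learn}
Draw at least $8\epsilon^{-2}\log(4/\beta)$ independent labelled LPs from the $\sigma$-smoothing of an unknown $R$-bounded center. Let $\hat\theta$ minimize the training error of $\bI_{F\le\theta}$. With probability at least $1-\beta$, the classifier $\bI_{F\le\hat\theta}$ has error at most $2\epsilon$ on a new instance.
\end{corollary}

We turn to the optimal value. Let $F[t]$ denote the output of $F$ after the constraint $c^\top x/\sqrt n\le t/\sqrt n$ is appended to the LP.

\begin{corollary}\label{cor:obj}
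For every $\epsilon\in(0,1)$ there is a GNN $F$, of width $4$ and depth at most $C'(R,\sigma)\epsilon^{-2p}$, with the following property. For every $R$-bounded center and every target $|t|\le Rn$, there are $\theta$ and $t'$ with $|t'-t|\le\epsilon\sqrt n$ such that
\[
\bP\big(\bI_{F[t']\le\theta}\ne\bI_{\obj\le t'}\big)\le\epsilon .
\]
\end{corollary}

The natural scale of the objective is $n$. The relative resolution of this fixed network is thus $\epsilon/\sqrt n$, which improves as the LP grows.

The last theorem shows that the prediction cannot come from solving the LP. Let $n=2m$, and let $w_n$ be the median of $\min\{\|x\|_\infty:\Gamma x/\sqrt n=\zeta\}$. The system
\begin{equation}\label{eq:hard}
Ax=b,\quad -w_n\le x_j\le w_n,\qquad\text{where } A=\Gamma/\sqrt n,\ b=\zeta,
\end{equation}
is feasible with probability $1/2$. We will see that $w_n$ converges to a constant $w_*\approx1.5$. So for large $n$, \eqref{eq:hard} is the $1$-smoothing of a $4$-bounded center.

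\begin{theorem}\label{thm:lower}
Fix $0<\alpha<1/9$ and put $\eta=n^{-4/9}$. Consider any randomized algorithm that is given $b$ and $w_n$, makes at most $n^\alpha$ adaptive products with $A$ or $A^\top$, and has unlimited computation otherwise. On the instance \eqref{eq:hard}, it outputs a point of $\cP_\eta$ or of $\cD_\eta$ with probability $o(1)$, uniformly over algorithms.
\end{theorem}

In particular, such an algorithm finds neither a feasible point nor a Farkas certificate. On \eqref{eq:hard}, a GNN of constant size predicts the label with accuracy $99\%$, while a GNN that produces a witness needs depth times width at least $n^{1/9-o(1)}$. The lower bound also covers random vertex features, global vertices, and all solvers that access $A$ by matrix--vector products.

\section{Sketch of Proof}\label{sec:sketch}

Dividing $(A,b)$ by $\sigma$ preserves feasibility, and a GNN can do this internally. From now on we therefore take $\sigma=1$ and replace $R$ by $R/\sigma$. The objective plays no role until Corollary~\ref{cor:obj}. The letters $C,c>0$ and the notation $O(\cdot)$ refer to constants that depend only on $R$.

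\paragraph{\textbf{The network}}
The network runs projected gradient descent in a slightly shrunken box. Fix a small $\kappa>0$, put $\lambda=\kappa^3$, and let
\[
f(x)=\tfrac12P(x)^2+\tfrac\lambda2\|x\|^2,\qquad \nabla f(x)=A^\top\Pi(Ax-b)+\lambda x .
\]
Starting from $x^{(0)}=0$, it takes $L$ steps
\begin{equation}\label{eq:pgd}
x^{(k+1)}=\mathrm{Proj}_{(1-\kappa)X}\big(x^{(k)}-\gamma\nabla f(x^{(k)})\big).
\end{equation}
Write $\hat x=x^{(L)}$ and $z=\Pi(A\hat x-b)$. The output $\|z\|_2^2+\lambda\|\hat x\|_2^2$ is an increasing function of the \emph{score}
\begin{equation}\label{eq:score}
\Psi=\big(\|z\|^2+\lambda\|\hat x\|^2+\lambda\big)^{1/2}.
\end{equation}

At the boundary, $\mu$ is $O(n^{-1/2})$ while $\Psi$ has order $\kappa$, so the score is a poor estimate of the margin. We show that its error $\Psi-\mu$ is \emph{almost deterministic}: the standard deviation of the error is a small fraction of $n^{-1/2}$. The threshold removes its mean.

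\paragraph{\textbf{Rigidity}}
By the Gaussian Poincar\'e inequality, it suffices to show that $\Psi$ and $\mu$ have nearly the same derivative with respect to the data. In a direction $(\dot A,\dot b)$, each derivative is essentially $\ip y{\dot Ax-\dot b}$ for a pair of approximate witnesses $(x,y)$. The following theorem forces the two pairs to be close.

\begin{theorem}\label{thm:rigid}
There are $c_1,C>0$, depending only on $R$, such that for every $R$-bounded center, $0<\delta<c_1$ and $n\ge\delta^{-5}$, the following holds with probability at least $1-C\delta$. If $\cP_\delta$ and $\cD_\delta$ are both nonempty, then each has diameter at most $C\delta^{1/12}$ in the norm $\|\cdot\|$, and $-\ip yb\ge c_1$ for all $y\in\cD_\delta$.
\end{theorem}

Gordon's inequality replaces the matrix noise by two noise vectors and two quadratic regularizers. The strength of the regularizers is determined by how much the solution responds to the noise. For an arbitrary center there is no evident lower bound on this response, and this is the main difficulty. We resolve it by observing that Gaussian noise in $b$ contains an independent random translation of each interval $[l_j,u_j]$. This reduces the required bounds to facts about one monotone function of one variable.

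\paragraph{\textbf{Lower bound}}
Each product with $A$ or $A^\top$ reveals one fresh Gaussian vector. An approximate witness for \eqref{eq:hard} yields an approximate solution of a pair of fixed-point equations in these vectors. A query cannot depend on vectors revealed after it, so the part of this solution that is still unexplored can shrink only gradually. At the boundary the contraction factor is exactly one, and a part of norm about $1/k$ survives $k$ rounds.

\section{Conclusions}\label{sec:concl}

Under Gaussian smoothing, the feasibility of an LP can be predicted with a network size and a sample size that are independent of the dimension. Producing a witness can take polynomially many matrix--vector products. A trained predictor can therefore be cheaper than every matrix--vector solver that certifies its answer.

The results are theoretical, and we report no experiments. The exponent $p$ is large, and our constant is doubly exponential in a power of $R/\sigma$. The theorem is thus a statement about fixed noise levels, unlike the bounds in \cite{st,bd,dst}. We do not claim that the exponent $1/9$ is optimal. Sparse perturbations, unbounded variables and integer constraints are not covered.

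\appendix

\section{Gaussian Tools}

\paragraph{\textbf{Poincar\'e inequality}} Under a standard Gaussian measure, $\Var\varphi\le\bE\|\nabla\varphi\|_2^2$ for every locally Lipschitz, square integrable $\varphi$. The same holds after conditioning the measure on a convex set with nonempty interior \cite{bl}.

\paragraph{\textbf{Singular values}} For $d\ge d'$, the singular values of a $d\times d'$ standard Gaussian matrix lie within $\sqrt{d'}+t$ of $\sqrt d$ with probability at least $1-2e^{-t^2/2}$ \cite{ds}. Consequently, for some $B_0=B_0(R)\ge1$, the convex set
\[
\Omega_B=\{(A,b):\|A\|_{\op}\le B,\ \|b\|\le B\}
\]
has probability at least $1-e^{-n}$ when $B=B_0$.

\paragraph{\textbf{Gordon's inequality}} Let $g\in\bR^m$ and $h\in\bR^n$ be standard Gaussian and independent of everything else. For compact $U,V$, continuous $\varphi$ and $t\in\bR$, \cite[Theorem II.1(i)]{toh} states that
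\[
\bP\Big(\min_{x\in U}\max_{y\in V}\big[y^\top\Gamma x+\varphi(x,y)\big]<t\Big)\le2\,\bP\Big(\min_{x\in U}\max_{y\in V}\big[\|x\|_2g^\top y+\|y\|_2h^\top x+\varphi(x,y)\big]\le t\Big).
\]
For $x\in X$ and $y\in Y$ put
\[
\ell(x,y)=\ip y{\bar Ax-b}+\|x\|\ip gy+\ip hx .
\]
We apply the inequality conditionally on $b$, once as stated and once with the players exchanged. For compact sets $U\subset X$ and $V\subset Y$, which may depend on $b$, this gives
\begin{align}
\bP\big(\min_UP<t\big)&\le2\,\bP\big(\min_{x\in U}\max_{y\in Y}\ell(x,y)\le t\big),\label{eq:gp}\\
\bP\big(\max_VD>t\big)&\le2\,\bP\big(\max_{y\in V}\min_{x\in X}\ell(x,y)\ge t\big).\label{eq:gd}
\end{align}

\section{Rigidity at the Boundary of Feasibility}

This section proves Theorem~\ref{thm:rigid}. Throughout, $\delta$ is smaller than a suitable constant. Note that $0\in X$ and $|x_j|\le R$ on $X$.

For parameters $r\in[0,R]$ and $\tau,\rho\ge\delta$, put $\omega=rg-\zeta$, so that $\omega-\bar b=rg-b$. Let $(\xo,\yo)$ be the unique saddle point on $X\times K$ of
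\begin{equation}\label{eq:dec}
\ip y{\bar Ax-\bar b+\omega}+\ip hx+\frac\tau2\|x\|^2-\frac\rho2\|y\|^2 .
\end{equation}
With $q=\bar A^\top\yo+h+\tau\xo$, the optimality conditions are
\begin{equation}\label{eq:kkt}
\rho\yo=\Pi(\bar A\xo-b+rg),\qquad q_j(x_j-\xo_j)\ge0\quad\text{for all }x\in X\text{ and all }j.
\end{equation}
By strong convexity and concavity, $\xo$, $\yo$ and $q$ are $(C/\delta)$-Lipschitz functions of $(\omega,h)$ when $\tau\le C$. The saddle value is convex in $\omega$ with gradient $\yo$, so $\omega\mapsto\yo$ is a monotone map. Pairing $\omega$ with $-\omega$ shows that
\[
\chi:=\frac{\bE\ip\omega\yo}{1+r^2}\ge0 .
\]
Since $\bE[g\mid\omega]=r\omega/(1+r^2)$, we also have $\bE\ip g\yo=r\chi$.

\begin{lemma}\label{lem:fix}
There are $r\in[0,R]$ and $\tau,\rho\in[\delta,C]$ such that $r^2=\bE\|\xo\|^2$, $\tau=\chi+\delta$, and $\bE\|\yo\|^2\le1$, with equality in the last relation if $\rho>\delta$.
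\end{lemma}

\begin{proof}
By \eqref{eq:kkt}, $\rho(\bE\|\yo\|^2)^{1/2}\le C$ for all parameter values. Hence
\[
(r,\tau,\rho)\mapsto\Big((\bE\|\xo\|^2)^{1/2},\ \delta+\min(\chi,\sqrt R),\ \max\big(\delta,\rho(\bE\|\yo\|^2)^{1/2}\big)\Big)
\]
maps $[0,R]\times[\delta,\delta+\sqrt R]\times[\delta,C]$ into itself. It is continuous by uniqueness of the saddle point and dominated convergence. Take a fixed point, by Brouwer's theorem. The third coordinate gives the claim on $\yo$. Then $\chi\le\sqrt{m/n}\le\sqrt R$ by Cauchy--Schwarz, so $\tau=\chi+\delta$.
\end{proof}

Fix these parameters, and put $a_1=-\bE\ip h\xo$ and $a_2=-\bE\ip q\xo$. The next lemma replaces any nondegeneracy assumption on the center.

\begin{lemma}\label{lem:resp}
There is $c_0=c_0(R)\in(0,1)$ such that $a_1,a_2\ge c_0$. Moreover, for every $t>0$,
\begin{equation}\label{eq:smallq}
\frac1n\sum_j\bP(|q_j|\le t)\le t+C\sqrt\tau .
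\end{equation}
\end{lemma}

\begin{proof}
The claims involve only $(\omega,h)$. Since $(1+r^2)I\succeq\bar A\bar A^\top/R^2$, we may write
\[
\omega=\bar As+\omega',\qquad s\sim N(0,R^{-2}I_n),
\]
with $\omega'$ a centered Gaussian vector and $s,\omega',h$ independent. Eliminating $y$ from \eqref{eq:dec} shows that $\xo$ minimizes
\[
\frac1{2\rho}\big\|\Pi\big(\bar A(x+s)-\bar b+\omega'\big)\big\|_2^2+h^\top x+\frac\tau2\|x\|_2^2
\]
over $X$. Fix $j$ and minimize over all other coordinates. Then $\xo_j$ minimizes $W_j(x_j+s_j)+h_jx_j+\tau x_j^2/2$ on $[l_j,u_j]$, where $W_j$ is a random convex function on $\bR$ that is \emph{independent of $(s_j,h_j)$}. The inner minimizer is unique, so $W_j$ is differentiable. Its derivative $\psi_j$ is nondecreasing and satisfies
\[
p_j:=(\bar A^\top\yo)_j=\psi_j(\xo_j+s_j),\qquad q_j=p_j+h_j+\tau\xo_j .
\]

\emph{Lower bounds on $a_1$ and $a_2$.} The maximum of $|\psi_j|$ on $[-R-1,R+1]$ is
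\[
M_j=\max\{\psi_j(R+1),-\psi_j(-R-1)\}.
\]
If $s_j\ge2R+1$ then $p_j\ge\psi_j(R+1)$, and if $s_j\le-2R-1$ then $p_j\le\psi_j(-R-1)$. Therefore $\bE p_j^2\ge\pi_0\bE M_j^2$, where $\pi_0=\bP(s_j\ge2R+1)$. Also $\frac1n\sum_j\bE p_j^2\le R^2$ by Lemma~\ref{lem:fix}. Put $M=(2R^2/\pi_0)^{1/2}$. By Markov's inequality, the events
\[
\mathcal B_j=\{M_j\le M,\ |s_j|\le1\}
\]
have probability at least $1/4$ on average over $j$. Each $\mathcal B_j$ is independent of $h_j$.

Choose a constant $H\ge M+\tau R+1$. On $\mathcal B_j$, the inequality $h_j\ge H$ forces $q_j\ge1$ and $\xo_j=l_j$, while $h_j\le-H$ forces $q_j\le-1$ and $\xo_j=u_j$. Taking $x=0$ in \eqref{eq:kkt} shows that $-q_j\xo_j\ge0$ always. Hence
\[
-\bE[q_j\xo_j]\ge\bP(\mathcal B_j)\,\bP(h_j\ge H)\,(u_j-l_j).
\]
Since $\xo_j$ is nonincreasing in $h_j$, pairing $h_j$ with $-h_j$ gives the same lower bound for $-\bE[h_j\xo_j]$. So we may take $c_0=\bP(h_1\ge H)/4$.

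\emph{Proof of \eqref{eq:smallq}.} For $z\ge0$ let $\Delta_j(z)=\psi_j(z)-\psi_j(-z)\ge0$. Given $\psi_j$ and $s_j$, the condition $|q_j|\le t$ confines $h_j$ to an interval of length at most $2t+\tau R+\Delta_j(|s_j|+R)$. Thus
\begin{equation}\label{eq:sq1}
\bP(|q_j|\le t)\le t+\tau R+2\,\bE\big[\min\{1,\Delta_j(s_j+R)\};\,s_j>0\big].
\end{equation}
The density of $s_j+2R$ relative to the law of $s_j$ has second moment $e^{4R^4}$. By Cauchy--Schwarz, the last expectation is at most
\[
C\big(\bE[\Delta_j(s_j-R);\,s_j>R]\big)^{1/2}.
\]
Monotonicity of $\omega\mapsto\yo$ makes $p_j$ nondecreasing in $s_j$. For $s_j>R\ge 1$, its values at $s_j$ and $-s_j$ differ by at least $\Delta_j(s_j-R)$. Pairing $s_j$ with $-s_j$ therefore gives $\bE[\Delta_j(s_j-R);s_j>R]\le\bE[s_jp_j]$. Pairing $\omega'$ with $-\omega'$ gives $\bE\ip{\omega'}\yo\ge0$, so
\[
\frac1n\sum_j\bE[s_jp_j]=\bE\ip{\bar As}\yo\le\bE\ip\omega\yo=(1+r^2)\chi\le C\tau .
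\]
Averaging \eqref{eq:sq1} over $j$, with Jensen's inequality and $\tau\le C$, proves \eqref{eq:smallq}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
In this proof, ``likely'' means with probability at least $1-C\delta$.

\emph{Step 1: concentration.} Let $\cA$ be the event that
\begin{itemize}[leftmargin=*]
\item $\|g\|,\|h\|\le C$ and $\|b\|\le B_0$;
\item $\|\xo\|$ and $\|\yo\|$ are within $\delta$ of their root mean squares;
\item $\ip g\yo$, $\ip h\xo$ and $\ip q\xo$ are within $\delta$ of their means;
\item at most $C\sqrt\tau\,n$ indices satisfy $|q_j|\le\sqrt\delta$.
\end{itemize}
By the Lipschitz bounds and the Poincar\'e inequality, each quantity in the second and third items has variance at most $C/(\delta^2n)$. The fraction of indices in the last item is at most $\frac1n\sum_j\min\{1,(2-|q_j|/\sqrt\delta)_+\}$. This has mean at most $C\sqrt\tau$, by \eqref{eq:smallq} and $\tau\ge\delta$, and variance at most $C/(\delta^3n)$. Chebyshev's inequality gives $\bP(\cA^c)\le C/(\delta^4n)\le C\delta$.

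\emph{Step 2: two estimates for $\ell$.} We have $\ip yz\le\ip y{\Pi z}$ for $y\in K$. So on $\cA$, \eqref{eq:kkt} gives
\[
\ell(\xo,y)\le\rho\ip y\yo-a_1+C\delta\qquad(y\in Y).
\]
If $\rho\le c_0/2$, the right side is below $-2\delta$. Then $\cD_\delta$ is likely empty by \eqref{eq:gd}, and we are done. Assume therefore that $\rho>c_0/2$, so that $\bE\|\yo\|^2=1$. Put $v=\rho-a_1$. On $\cA$,
\begin{equation}\label{eq:dualest}
\ell(\xo,y)\le v-\frac\rho2\|y-\yo\|^2+C\delta\qquad(y\in Y).
\end{equation}
Also on $\cA$, we have $\ip g\yo=\tau r+O(\delta)$, and hence $\ip\yo{\bar A\xo-b}=\rho-\tau r^2+O(\delta)$ by \eqref{eq:kkt}. Using $\bar A^\top\yo+h=q-\tau\xo$, we obtain for all $x\in X$
\begin{equation}\label{eq:ident}
\ip\yo{\bar Ax-b}+\ip hx=v+\ip q{x-\xo}-\tau\ip\xo x+O(\delta).
\end{equation}
It follows that
\begin{equation}\label{eq:primest}
\ell\big(x,\yo/\|\yo\|\big)=v+\ip q{x-\xo}+\tau\big(\|\xo\|\|x\|-\ip\xo x\big)+O(\delta).
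\end{equation}
The two middle terms on the right are nonnegative.

By \eqref{eq:gp} and \eqref{eq:gd}, it is likely that $\min_XP\ge v-C\delta$ and $\mu\le v+C\delta$. If the deterministic number $|v|$ exceeds a suitable multiple of $\delta$, then one of $\cP_\delta,\cD_\delta$ is likely empty, and again we are done. So assume $v=O(\delta)$.

\emph{Step 3: the primal side.} Work on $\cA$, and let $x\in X$ satisfy $\max_{y\in Y}\ell(x,y)\le2\delta$. Both middle terms in \eqref{eq:primest} are then $O(\delta)$. We bound $|\|x\|-r|$ in two ways.

First, $\ip q{x-\xo}=\frac1n\sum_j|q_j||x_j-\xo_j|$. Splitting the indices at $|q_j|=\sqrt\delta$ gives
\[
\|x-\xo\|^2\le C\sqrt\tau+C\sqrt\delta\le C\sqrt\tau.
\]
Second, $r\ge a_1\ge c_0$ by Cauchy--Schwarz, so $t=\|x\|/\|\xo\|$ is bounded and
\[
\|x-t\xo\|^2=2t\big(\|\xo\|\|x\|-\ip\xo x\big)\le C\delta/\tau .
\]
We have $(t-1)\ip q\xo=\ip q{x-\xo}-\ip q{x-t\xo}$, with $\|q\|\le C$ and $|\ip q\xo|\ge c_0/2$. Hence $|t-1|\le C\sqrt{\delta/\tau}$. Together,
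\[
\big|\|x\|-r\big|\le C\min\{\tau^{1/4},\sqrt{\delta/\tau}\}+\delta\le C_2\delta^{1/6}.
\]
Apply \eqref{eq:gp} with $U=\{x\in X:|\|x\|-r|\ge2C_2\delta^{1/6}\}$ at level $2\delta$. It is likely that every point of $\cP_\delta$ has norm $r+O(\delta^{1/6})$. Since $\cP_\delta$ is convex, any two of its points then satisfy
\[
\|x-x'\|^2=2\|x\|^2+2\|x'\|^2-4\|(x+x')/2\|^2\le C\delta^{1/6}.
\]

\emph{Step 4: the dual side.} Taking $x=0$ in \eqref{eq:ident} gives $-\ip\yo b=a_2+O(\delta)$ on $\cA$. Let $C_3=2B_0/c_0$. By \eqref{eq:dualest}, every $y\in Y$ with $\min_x\ell(x,y)\ge-2C_3\delta$ satisfies $\|y-\yo\|\le C\sqrt\delta$, and so $|\ip yb+a_2|\le C_4\sqrt\delta$. Apply \eqref{eq:gd} with $V=\{y\in Y:|\ip yb+a_2|\ge2C_4\sqrt\delta\}$ at level $-2C_3\delta$. It is likely that $\|b\|\le B_0$ and
\begin{equation}\label{eq:slab}
-\ip yb=a_2+O(\sqrt\delta)\ge c_0/2\qquad\text{for all }y\in\cD_{C_3\delta}.
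\end{equation}
Now let $y,y'\in\cD_\delta$ and $\bar y=(y+y')/2$. Then $-\ip{\bar y}b=a_2+O(\sqrt\delta)\ge c_0/2$, so $\|\bar y\|\ge1/C_3$. Since $D$ is concave and positively homogeneous, $\bar y/\|\bar y\|\in\cD_{C_3\delta}$. Applying \eqref{eq:slab} to this point yields $\|\bar y\|=1-O(\sqrt\delta)$. Therefore $\|y-y'\|^2=4(1-\|\bar y\|^2)\le C\sqrt\delta$, which finishes the proof.
\end{proof}

\section{The Margin and the Score}

For a direction $(\dot A,\dot b)$ write $|(\dot A,\dot b)|=\|\dot A\|_{\op}+\|\dot b\|$. A function whose differential has norm at most $a$ with respect to $|\cdot|$ has a gradient in $(\Gamma,\zeta)$ of squared Euclidean length at most $2a^2/n$. The margin is $R$-Lipschitz with respect to $|\cdot|$, so
\begin{equation}\label{eq:varmu}
\Var\mu\le C/n .
\end{equation}

\begin{lemma}\label{lem:dmu}
If $\mu$ is differentiable at $(A,b)$, then there are $x\in X$ and $y\in Y$ with $P(x)\le|\mu|$ and $D(y)=\mu$ such that $d\mu(\dot A,\dot b)=\ip y{\dot Ax-\dot b}$.
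\end{lemma}

\begin{proof}
Let $y$ maximize $D$ on $Y$, and let $X_y$ be the face of $X$ on which $\ip y{Ax-b}=\mu$. For $y'\in K$, bound $\mu(A+t\dot A,b+t\dot b)$ from below using the multiplier $(y+ty')/\|y+ty'\|$. Letting $t\downarrow0$, Danskin's formula for the derivative of a minimum gives
\[
\min_{x\in X_y}\Big[\ip y{\dot Ax-\dot b}-d\mu(\dot A,\dot b)+\ip{y'}{Ax-b-\mu y}\Big]\le0 .
\]
The bracket is affine in $x$ and linear in $(\dot A,\dot b,y')$, and $X_y$ is compact and convex. By the minimax theorem, one $x\in X_y$ makes it nonpositive for all $\dot A,\dot b$ and all $y'\in K$. Taking $y'=0$ gives the formula for $d\mu$. Taking $(\dot A,\dot b)=0$ gives $\ip{y'}{Ax-b}\le|\mu|\|y'\|$ on $K$, that is, $P(x)\le|\mu|$.
\end{proof}

\begin{lemma}\label{lem:anti}
Let $\delta$ and $n$ be as in Theorem~\ref{thm:rigid}. For $0<t\le\delta$, we have $\bP(|\mu|\le t)\le C(t\sqrt n+\delta)$.
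\end{lemma}

\begin{proof}
Put $s=3t/c_1$ and $\mu'=\mu(A,(1+s)b)$. If $y$ attains $\mu$, then $\mu'\ge\mu-s\ip yb$. Since $0\in X$, we have $-\ip yb\ge\mu$, so $\mu>t$ implies $\mu'>t$. If $|\mu|\le t$, both $\cP_\delta$ and $\cD_\delta$ are nonempty, and on the event of Theorem~\ref{thm:rigid} we get $\mu'\ge-t+sc_1>t$. Hence
\[
\bP(|\mu|\le t)\le\bP(\mu'>t)-\bP(\mu>t)+C\delta .
\]
The relative entropy of the law of $(1+s)b$ with respect to that of $b$ is at most $s^2(\|\bar b\|_2^2/2+m)\le Cs^2n$. As $A$ is independent of $b$, Pinsker's inequality bounds the difference of the two probabilities by $Cs\sqrt n$.
\end{proof}

In the next lemma, $C_B$ denotes a quantity bounded by a fixed polynomial in $B$ and $R$.

\begin{lemma}\label{lem:score}
Let $B\ge1$, $0<\kappa<1$, $\lambda=\kappa^3$ and $\gamma=1/(B^2+1)$, and suppose $(1-\gamma\lambda)^{L-1}\le\lambda^2$. On $\Omega_B$, the quantities in \eqref{eq:pgd} and \eqref{eq:score} satisfy:
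\begin{itemize}[leftmargin=8mm]
\item[(i)] $\mu_+\le\|z\|\le\Psi\le\mu_++C_B\kappa$;
\item[(ii)] $\ip z{Ax-b}\ge-C_B\lambda$ for all $x\in(1-\kappa)X$;
\item[(iii)] $\Psi$ is Lipschitz, and almost everywhere
$\big|d\Psi(\dot A,\dot b)-\ip{z/\Psi}{\dot A\hat x-\dot b}\big|\le C_B\sqrt\lambda\,|(\dot A,\dot b)|$.
\end{itemize}
\end{lemma}

\begin{proof}
The function $f$ is $\lambda$-strongly convex and its gradient is $(1/\gamma)$-Lipschitz, so the step \eqref{eq:pgd} is a $(1-\gamma\lambda)$-contraction. Hence $\hat x$ is within $R\lambda^2$ of $x^{(L-1)}$, and within $R\lambda^2$ of the minimizer of $f$ on $(1-\kappa)X$.

The lower bounds in (i) hold because $\hat x\in X$. If $x_*$ minimizes $P$ on $X$, then $P((1-\kappa)x_*)\le\mu_++BR\kappa$. So $\Psi^2=2f(\hat x)+\lambda\le(\mu_++BR\kappa)^2+C_B\lambda$, which completes (i).

The optimality condition at the minimizer gives $\ip{\nabla f(\hat x)}{x-\hat x}\ge-C_B\lambda^2$ on $(1-\kappa)X$. Then (ii) follows from
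\[
\ip z{Ax-b}=\|z\|^2+\ip{\nabla f(\hat x)-\lambda\hat x}{x-\hat x}.
\]

For fixed $x\in X$, the vector $\nabla f(x)$ is $C_B$-Lipschitz in $(A,b)$ on $\Omega_B$. Summing a geometric series shows that $\hat x$ is $(C_B/\lambda)$-Lipschitz. Since $\Psi\ge\sqrt\lambda$, the score is Lipschitz too. At a point where $\hat x$ is differentiable, let $\dot x$ be its derivative in the direction $(\dot A,\dot b)$. Then
\[
\Psi\,d\Psi(\dot A,\dot b)=\ip z{\dot A\hat x-\dot b}+\ip{\nabla f(\hat x)}{\dot x}.
\]
If $\hat x_j$ is an endpoint of its interval, it is at an extreme value, so $\dot x_j=0$. Otherwise $\nabla f(x^{(L-1)})_j=(x^{(L-1)}-\hat x)_j/\gamma$. Thus the last inner product is at most $2R\lambda^2\|\dot x\|/\gamma\le C_B\lambda|(\dot A,\dot b)|$ in absolute value. Dividing by $\Psi\ge\sqrt\lambda$ proves (iii).
\end{proof}

\section{Proof of the Prediction Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
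Let $\delta=c\epsilon^{18}$ with $c$ sufficiently small, and put $n_0=\lceil\delta^{-9}\rceil$.

\emph{Large instances.} Suppose $n\ge n_0$. Use Lemma~\ref{lem:score} with $B=B_0$ and $\kappa=\delta^2$. By \eqref{eq:varmu},
\[
\bP\big(|\mu-\bE\mu|\ge\kappa^2/2\big)\le C\delta.
\]
If $|\bE\mu|>\kappa^2/2$, one of the thresholds $\pm\infty$ has error at most $C\delta$. So we may assume that $|\mu|\le\kappa^2$ with probability at least $1-C\delta$.

Consider a point of $\Omega_{B_0}$ at which $|\mu|\le\kappa^2$, the conclusion of Theorem~\ref{thm:rigid} holds, and $\mu$ and $\hat x$ are differentiable. Such points have probability at least $1-C\delta$. The pair $(x,y)$ of Lemma~\ref{lem:dmu} lies in $\cP_\delta\times\cD_\delta$, so $-\ip yb\ge c_1$. Writing $\hat x=(1-\kappa)x'$ with $x'\in X$, we get
\[
\|z\|\ge\ip y{A\hat x-b}=(1-\kappa)\ip y{Ax'-b}-\kappa\ip yb\ge c_1\kappa-\kappa^2\ge c_1\kappa/2 .
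\]
Lemma~\ref{lem:score}(i) gives $P(\hat x)\le C\kappa\le\delta$. Part (ii) gives $D(z/\|z\|)\ge-C\lambda/\kappa-B_0R\kappa\ge-\delta$. So $(\hat x,z/\|z\|)$ also lies in $\cP_\delta\times\cD_\delta$. Moreover $1-\|z\|/\Psi\le C\lambda/\kappa^2=C\kappa$. Theorem~\ref{thm:rigid} now yields
\[
\|x-\hat x\|+\|y-z/\Psi\|\le C\delta^{1/12}.
\]
By Lemmas~\ref{lem:dmu} and~\ref{lem:score}(iii), the differential of $\Psi-\mu$ at this point has norm at most $C\delta^{1/12}$. Almost everywhere else on $\Omega_{B_0}$ it has norm at most $C$. The Poincar\'e inequality on the convex set $\Omega_{B_0}$ gives
\[
\Var(\Psi-\mu\mid\Omega_{B_0})\le C\delta^{1/6}/n .
\]

Let $\theta_0=\bE[\Psi-\mu\mid\Omega_{B_0}]$, and predict feasibility when $\Psi\le\theta_0$. A wrong prediction implies $|\mu|\le|\Psi-\mu-\theta_0|$. With $t=\delta^{1/18}/\sqrt n$, Lemma~\ref{lem:anti} and Chebyshev's inequality bound the error by
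\[
e^{-n}+C(t\sqrt n+\delta)+\frac{C\delta^{1/6}}{nt^2}\le C\delta^{1/18}\le\epsilon .
\]

\emph{Small instances.} Suppose $n<n_0$. Use a second copy of the iteration, with score $\Psi'$ and parameters $B',\kappa',\lambda'$. Take $B'=C/\epsilon$, so that $\bP(\Omega_{B'}^c)\le\epsilon/2$ by Markov's inequality. Predict feasibility when $\Psi'\le C_{B'}\kappa'$. By Lemma~\ref{lem:score}(i), an error on $\Omega_{B'}$ requires $0<\mu\le C_{B'}\kappa'$.

Given $A$, the number $\sqrt n\,\mu_+$ is the Euclidean distance from $b$ to the convex set of feasible right-hand sides. Adding a segment of length $2t$ along a coordinate axis to a convex set raises its Gaussian measure by at most $t$, as one sees on each parallel line. Doing this for all axes gives $\bP(0<\sqrt n\,\mu\le t)\le mt$. Thus $\kappa'=\epsilon/(2Rn_0^{3/2}C_{B'})$ makes the total error at most $\epsilon$.

\emph{The GNN.} Both copies satisfy the hypothesis of Lemma~\ref{lem:score} with a common $L\le C\epsilon^{-p}$, where $p$ is absolute. Constraint $i$ stores $b_i$, a numerical code for $\circ_i$, and its two residuals. Variable $j$ stores $l_j$, $u_j$ and its two iterates. Odd layers compute $\Pi(Ax-b)$ at the constraints, and even layers perform \eqref{eq:pgd} at the variables. These updates are continuous and have width $4$.

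Layer $2L+1$ computes the last residuals and leaves the states $(z_i^2,(z_i')^2,0)$ and $(\lambda\hat x_j^2,\lambda'(\hat x_j')^2,1)$. Their sums give $n(\Psi^2-\lambda)$, $n((\Psi')^2-\lambda')$ and $n$. The readout returns the first number if $n\ge n_0$ and the second if $n\le n_0-1$, and interpolates continuously in between. For each $n$, the output is a strictly increasing function of the relevant score. Each classifier above therefore has the form $\bI_{F\le\theta}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:learn}]
The error of a threshold is $\bP(F\le\theta,\feas=0)+\bP(F>\theta,\feas=1)$. With $N$ samples, an empirical distribution function deviates from the true one by more than $t$ somewhere with probability at most $2e^{-2Nt^2}$ \cite{massart}. Apply this to each term with $t=\epsilon/4$, sending the instances with the other label to $\pm\infty$. With probability at least $1-4e^{-N\epsilon^2/8}\ge1-\beta$, all training errors are within $\epsilon/2$ of the true errors. The claim follows from Theorem~\ref{thm:main}.
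\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:obj}]
Here we use the original $R$ and $\sigma$. Appending the row $\bar c^\top x/\sqrt n\le t/\sqrt n$ to the center gives a $2R$-bounded center. The constraints of its smoothing are distributed as those of the original smoothed LP together with $c^\top x/\sqrt n\le(t+\sigma\sqrt nZ)/\sqrt n$, where $Z$ is an independent standard Gaussian. They are feasible exactly when $\obj\le t+\sigma\sqrt nZ$. Apply Theorem~\ref{thm:main} with error $\epsilon^2/3\le\epsilon\,\bP(|Z|\le\epsilon)$. For some value of $Z$ in $[-\epsilon,\epsilon]$, the conditional error is at most $\epsilon$. This value defines $t'$.
\end{proof}

\section{Proof of the Lower Bound}

In this section all constants are absolute, and ``with high probability'' means with probability $1-o(1)$.

Let $Z$ be standard Gaussian, and define $z_0$ by $\bP(|Z|\le z_0)=1/2$. Let $\phi$ be the projection onto $[-z_0,z_0]$, applied coordinatewise to vectors. Gaussian integration by parts gives $\bE Z\phi(Z)=1/2$, so $M_2:=\bE\phi(Z)^2<1/2$. Define
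\[
\tau=\sqrt{\tfrac12-M_2},\qquad\rho=\frac1{2\tau},\qquad r=\frac{\sqrt{M_2}}\tau,\qquad w_*=\frac{z_0}\tau,\qquad N(s)=\sqrt{\frac{1+s^2}2}.
\]
Then $N(r)=\rho$ and $N'(r)=\tau r$. Numerically, $w_*\approx1.50$.

The point $\xo(h)=-\phi(h)/\tau$ minimizes $\ip hx+\frac\tau2\|x\|^2$ on $X_*=[-w_*,w_*]^n$. Call $h$ \emph{$t$-typical} if
\[
|\ip h{\xo(h)}+\rho|\le t\quad\text{and}\quad\big|\|\xo(h)\|^2-r^2\big|\le t .
\]
For standard Gaussian $h$, both expressions inside the absolute values have mean zero.

\begin{lemma}\label{lem:growth}
If $h$ is $t$-typical with $t\le1$, then $N(\|x\|)+\ip hx\ge c\|x-\xo(h)\|^2-Ct$ for all $x\in X_*$.
\end{lemma}

\begin{proof}
Put $s=\|x\|$ and $d=\|x-\xo(h)\|$. Strong convexity gives
\[
\ip hx\ge-\rho+\tfrac\tau2(r^2-s^2+d^2)-Ct.
\]
On $[0,w_*]$ we have $N(s)\ge\rho+\tau r(s-r)+c(s-r)^2$ for some $0<c\le\tau/2$. The right sides add up to $\frac\tau2d^2-(\frac\tau2-c)(s-r)^2-Ct$. It remains to use $(s-r)^2\le d^2+Ct$.
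\end{proof}

\begin{lemma}\label{lem:median}
The system \eqref{eq:hard} is feasible with probability $1/2$, and $|w_n/w_*-1|\le\eta$ for large $n$.
\end{lemma}

\begin{proof}
The minimum defining $w_n$ is positively homogeneous in $\zeta$, so its law has no atoms. This gives the first claim.

Now take the box $tX_*$ with $t=1\pm\eta$, and let $\eta'=n^{-1/2}\log n=o(\eta)$. With high probability $h$ is $\eta'$-typical and, for all $x\in X_*$,
\[
\max_{y\in Y}\ell(tx,y)=\big\|t\|x\|g-b\big\|+t\ip hx=N(t\|x\|)+t\ip hx+O(\eta').
\]
For $s\in[0,w_*]$, the difference $N(ts)-tN(s)$ has the sign of $1-t$ and absolute value at least $c\eta$. For $t=1-\eta$, Lemma~\ref{lem:growth} bounds the display below by $c\eta$ for every $x$, so the system is infeasible with high probability by \eqref{eq:gp}. For $t=1+\eta$, the display is at most $-c\eta$ at $x=\xo(h)$, so the system is feasible with high probability by \eqref{eq:gd}.
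\end{proof}

\paragraph{\textbf{Representing the queries}}
Fix the random seed of the algorithm. By orthogonalizing and adding dummy queries, we may assume that it runs for $k\le n^\alpha+1$ rounds of the following form. In round $t$ it queries $Au_t$ and then $A^\top v_t$, and each of the families $(u_t)$, $(v_t)$ is orthonormal for $\ip\cdot\cdot$. Let $U_t$ and $V_t$ be the spans of the first $t$ queries on each side. The extra round ensures that the output lies in $U_k$ or in $V_k$.

Given the past, the block of $A$ between the orthogonal complements of the queried spaces is still Gaussian with its original law. So the component of $Au_t$ orthogonal to $V_{t-1}$ is conditionally standard Gaussian in that subspace. Complete it, by independent noise in $V_{t-1}$, to a standard Gaussian vector $g_t\in\bR^m$. In the same way, complete the component of $A^\top v_t$ orthogonal to $U_t$ to a vector $h_t\in\bR^n$. Then $b,g_1,h_1,\dots,g_k,h_k$ are independent standard Gaussian vectors. The query $u_t$ is a function of those preceding $g_t$, and $v_t$ is a function of those preceding $h_t$.

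For $a\in\bR^k$ write $u(a)=\sum_ta_tu_t$, and define $v(\cdot)$, $g(\cdot)$, $h(\cdot)$ likewise. Let $E$ be the $k\times k$ matrix with $E_{st}=\ip{v_s}{g_t}$ for $s<t$ and $E_{st}=\ip{h_s}{u_t}$ for $s\ge t$. Its entries are independent $N(0,1/n)$ variables. By construction, $\ip{v_s}{Au_t}$ equals $\ip{h_s}{u_t}$ for $s<t$ and $\ip{v_s}{g_t}$ for $s\ge t$. Hence, for $x=u(a)$ and $y=v(\beta)$,
\begin{equation}\label{eq:rep}
Ax=g(a)+\sum_s\ip{h_s}xv_s-v(Ea),\qquad A^\top y=h(\beta)+\sum_t\ip{g_t}yu_t-u(E^\top\beta).
\end{equation}
Write $a_{>t}=(a_{t+1},\dots,a_k)$.

\begin{lemma}\label{lem:unif}
There is a constant $C_5$ such that, with $T(s)=s/(1+C_5s)$, the following hold with high probability for all $1\le t\le k$, $\|a\|_2\le w_*$ and $\|\beta\|_2=1$:
\begin{itemize}[leftmargin=8mm]
\item[(i)] $\|A\|_{\op}\le3$, $\|E\|_{\op}\le\eta$, $\|h(\beta)\|\le2$, and the Gram matrix of $b,g_1,\dots,g_k$ for $\ip\cdot\cdot$ is within $\eta$ of $I/2$ in operator norm;
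\item[(ii)] $h(\beta)$ is $C\eta$-typical;
\item[(iii)] $\dist(\phi(h(\beta)),U_t)\ge T(\|\beta_{>t-1}\|_2)/\sqrt2-C\sqrt\eta$;
\item[(iv)] $\dist(g(a)-b,V_t)\ge\|a_{>t}\|_2/\sqrt2-C\sqrt\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $k\log n=o(n\eta^2)$, because $n\eta^2=n^{1/9}$. Part (i) follows from the singular value bounds. For fixed $\beta$, the vector $h(\beta)$ is standard Gaussian, so it is $\eta$-typical except with probability $4e^{-cn\e</paper>ta^2}$. A union bound over an $\eta$-net of size $(3/\eta)^k$, together with (i), proves (ii).

For (iii), let $Q(s)=\bE\phi(Z)\phi(Z')$, where $Z,Z'$ are standard Gaussians with correlation $s\in[0,1]$. Then $Q(1)=M_2$ and
\[
Q'(s)=\bP(|Z|\le z_0,|Z'|\le z_0)\ge\max\big\{\tfrac14,\ \tfrac12-C\sqrt{1-s}\big\}.
\]
The first lower bound is Jensen's inequality, after conditioning on the common Gaussian component. The second holds because $Z$ and $Z'$ lie on different sides of $z_0$, or of $-z_0$, with probability $O(\sqrt{1-s})$. Integrating, we find $C_5$ such that
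\begin{equation}\label{eq:Q}
M_2-Q(1-s^2)\ge s^2\max\{\tfrac14,\tfrac12-Cs\}\ge\tfrac12T(s)^2\qquad(0\le s\le1).
\end{equation}
Fix $t$, $\beta$ and a unit vector $a'$ supported on the first $t$ coordinates. Put $s=\|\beta_{>t-1}\|_2$, and let $\xi$ be the conditional mean of $\phi(h(\beta))$ given all vectors preceding $g_t$. The coordinates of $\xi$ are independent and bounded, with second moment $Q(1-s^2)$. Under this conditioning, $u(a')$ is a fixed unit vector, and the coordinates of $\phi(h(\beta))$ are independent and bounded. By Hoeffding's inequality, except with probability $4e^{-cn\eta^2}$,
\[
\|\xi\|^2\le Q(1-s^2)+\eta\quad\text{and}\quad|\ip{u(a')}{\phi(h(\beta))-\xi}|\le\eta .
\]
These imply $\ip{u(a')}{\phi(h(\beta))}^2\le Q(1-s^2)+C\eta$. Under (i), both sides are $C$-Lipschitz in $(a',\beta)$. A union bound over $t$ and over $\eta$-nets therefore extends this inequality to all $t,a',\beta$. Combined with (ii), it gives
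\[
\dist(\phi(h(\beta)),U_t)^2\ge M_2-Q(1-s^2)-C\eta,
\]
and (iii) follows from \eqref{eq:Q}.

For (iv), write $g(a)-b=z'+z''$ with $z''=\sum_{s>t}a_sg_s$. The coordinates of the projection of $z''$ onto $V_t$ are obtained by applying a submatrix of $E$ to $a_{>t}$, so this projection has norm $O(\eta)$. By (i),
\[
\dist(g(a)-b,V_t)^2\ge\|z'+z''\|^2-(\|z'\|+C\eta)^2\ge\tfrac12\|a_{>t}\|_2^2-C\eta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Work on the event of Lemma~\ref{lem:unif}, whose probability bound does not depend on the algorithm. Suppose that the algorithm succeeds. By Lemma~\ref{lem:median}, we may replace the box by $X_*$, rescaling a primal output, at the cost of replacing $\eta$ by $C\eta$. We first show that there are $\|a\|_2\le w_*$ and $\|\beta\|_2=1$ with
\begin{equation}\label{eq:fp}
\Big\|u(a)+\frac{\phi(h(\beta))}\tau\Big\|\le C\sqrt\eta,\qquad\Big\|v(\beta)-\frac{g(a)-b}\rho\Big\|\le C\sqrt\eta .
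\end{equation}

\emph{A primal witness.} Suppose $x=u(a)\in X_*$ and $\|Ax-b\|\le C\eta$. Write $(\ip{h_s}x)_s=-\nu\beta$ with $\nu\ge0$ and $\|\beta\|_2=1$, so that $\nu=-\ip{h(\beta)}x$. By \eqref{eq:rep},
\[
\|g(a)-b-\nu v(\beta)\|\le C\eta.
\]
Since $\|g(a)-b\|=N(\|x\|)+O(\eta)$, we get $N(\|x\|)+\ip{h(\beta)}x=O(\eta)$. Lemma~\ref{lem:growth} gives the first bound in \eqref{eq:fp}. It also gives $\|x\|=r+O(\sqrt\eta)$, so $\nu=\rho+O(\sqrt\eta)$, and the second bound follows.

\emph{A dual witness.} Suppose $y=v(\beta)$, $\|\beta\|_2=1$ and $D(y)\ge-C\eta$. Write $(\ip{g_t}y)_t=\nu a$ with $\|a\|_2=r$ and $0\le\nu\le C$, so that $\ip{g(a)}y=\nu r^2$. Put $\xo=\xo(h(\beta))$ and $\yo=(g(a)-b)/\rho$. Then $\|\xo\|^2=r^2+O(\eta)$ and $\|\yo\|^2=1+O(\eta)$. By \eqref{eq:rep},
\begin{align*}
-C\eta\le\ip y{A\xo-b}&=-\rho+\nu\ip{u(a)}\xo-\ip yb+O(\eta)\\
&=-\rho+\ip y{g(a)-b}-\frac\nu2\|u(a)-\xo\|^2+O(\eta)\\
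&=-\frac\rho2\|y-\yo\|^2-\frac\nu2\|u(a)-\xo\|^2+O(\eta).
\end{align*}
This proves the second bound in \eqref{eq:fp}. It implies $\nu r^2=\ip{g(a)}\yo+O(\sqrt\eta)=\tau r^2+O(\sqrt\eta)$. So $\nu\ge\tau/2$, and the first bound follows as well.

\emph{The recursion.} Let $s_t=\|\beta_{>t}\|_2=\dist(v(\beta),V_t)$, so that $s_0=1$ and $s_k=0$. Note also that $\|a_{>t}\|_2=\dist(u(a),U_t)$. By \eqref{eq:fp} and Lemma~\ref{lem:unif}(iii) and (iv),
\[
\|a_{>t}\|_2\ge\frac{T(s_{t-1})}{\sqrt2\,\tau}-C\sqrt\eta,\qquad s_t\ge\frac{\|a_{>t}\|_2}{\sqrt2\,\rho}-C\sqrt\eta .
\]
Because $2\tau\rho=1$, these combine to $s_t\ge T(s_{t-1})-C\sqrt\eta$. The map $T$ is increasing and $1$-Lipschitz on $[0,\infty)$, and its $k$-th iterate at $1$ equals $1/(1+C_5k)$. Therefore
\[
0=s_k\ge\frac1{1+C_5k}-Ck\sqrt\eta .
\]
This is impossible for large $n$, since $k^2\sqrt\eta=O(n^{2\alpha-2/9})\to0$. So the algorithm fails on the event of Lemma~\ref{lem:unif}.
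\end{proof}

\end{document}
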